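# Size of Certificate Databases in the Lyapunov Functions Family Approach to Transient Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov Functions Family (LFF) approach of Vu and Turitsyn replaces the energy function of a power grid by a cone of Lyapunov functions, and suggests storing certificates in an offline database. We ask how large the database must be to reproduce what the whole cone certifies. We study lossless swing equations with equilibrium line angles below 90°, and "non-returning" post-fault states, which include all states at rest or moving away from equilibrium. Without knowledge of the faults, we construct $O(\log\Theta)$ members of the family, where $\Theta$ is essentially total damping times total load-adjusted reactance. Any non-returning state certified by any member is certified by one of these after its deviation from equilibrium is divided by $C\sqrt\Delta$. Here $\Delta$ is the maximum degree, and $C$ depends only on the spread of the inertia-to-damping ratios and of the damping at adjacent buses. Both orders are sharp. On a path, logarithmically many functions are necessary for any fixed factor. For the factor $c\sqrt\Delta$ with a small absolute $c$, some $n$-bus networks require $2^{n/(3\Delta)}$ functions.

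## I. Introduction

Direct methods screen a contingency by evaluating a Lyapunov function at the post-fault state and comparing the value with a threshold. Their appeal is that the function and the threshold can be prepared before the fault is known. Besides the energy, the classical choices are Lur'e–Postnikov functions obtained from the Popov criterion [2], [3].

Vu and Turitsyn [1] proposed to use all solutions of a linear matrix inequality (LMI) and to adapt the solution to the post-fault state. The method then certifies the union of infinitely many regions, but each new state may call for new semidefinite programs. They therefore suggested an offline database of certificates for common contingencies. Later work extended the family to structure-preserving models [4], uncertain equilibria [5] and operational constraints [6]. More recently, the energy threshold on the 90° polytope has been expressed through convex programs [7], and composite certificates have been assembled from groups of machines [8]. To our knowledge, the number of certificates needed to represent the family has not been studied.

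This paper answers that question for lossless networks with equilibrium line angles below 90° and for the non-returning states defined in Section II. All constants depend only on a parameter $\mu$ that measures the heterogeneity of the machines. There are three contributions.

First, we show that the line weights allowed by the LMI are described, up to constants, by one inequality per bus. Second, we construct a fault-independent database of logarithmic size that matches the whole family up to a factor $C\sqrt\Delta$ in the amplitude of the disturbance. This factor does not depend on the number of buses, the line strengths, the loading or the overall level of damping. Third, we prove that neither the logarithm nor the order $\sqrt\Delta$ can be improved in general. In one of the examples, every function with uniform line weights, including the energy, loses a factor of order $n$, while the database loses a constant.

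Several tools come from other settings. We use the frequency test underlying the Popov criterion and the available storage of Willems [9]. Spatially weighted energies are standard for damped wave equations [10]. Our per-bus inequality resembles the gradient condition used by Davies for heat kernels on graphs [11], and the weights in the database are an analogue of McShane's least Lipschitz extension [12].

Section II formulates the problem and Section III describes the structure of the family. Section IV constructs the database. Section V gives the lower bounds, and Sections VI and VII discuss the results and their limits. The proofs for Sections II–IV are in the Appendix.

## II. Transient Stability Certificates and Their Databases

Consider the swing equations
$$m_i\ddot\delta_i+d_i\dot\delta_i+\sum_l S_{il}\sin(\delta_i-\delta_l)=P_i$$
on a connected simple graph with $n\ge2$ buses and degrees at most $\Delta$. All $m_i$, $d_i$ and line strengths $S_e$ are positive. Fix an equilibrium with $|\delta_e^*|<\pi/2$ on every line. Orient the lines so that $\delta_e^*\ge0$, let $E$ be the incidence matrix, and put $L_e=\pi-2\delta_e^*\in(0,\pi]$.

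We identify vectors of parameters with diagonal matrices and scalars with constant vectors. We write $|u|_G^2=u^TGu$, and $u_e=(Eu)_e$ for a bus vector $u$. In the state $z=(x,v)=(\delta-\delta^*,\dot\delta)$ the dynamics are
$$\dot x=v,\qquad \dot v=f(v,F):=-M^{-1}(Dv+E^TSF),$$
where $F_e=\Phi_e'(x_e)$ and $\Phi_e(t)=\int_0^t(\sin(\delta_e^*+s)-\sin\delta_e^*)\,ds$.

A *member* of the family of [1], normalized to vanish at the origin, is a function
$$V(z)=\tfrac12z^TQz+\sum_eK_e\Phi_e(x_e)$$
such that $Q\succeq0$, the matrices $K,H\succeq0$ are diagonal, and
$$z^TQ\begin{bmatrix}v\\ f(v,F)\end{bmatrix}+F^TKEv+F^TH(Ex-F)\le0\quad\text{for all }x,v,F. \tag{1}$$
This is the LMI of [1], written as a quadratic form. We admit semidefinite matrices so that the energy is included. The members of our database have $Q,K,H\succ0$.

Let $\mathcal P=\{z:L_e-2\pi<x_e<L_e\text{ for all }e\}$. Its flow-out boundary consists of the points of $\overline{\mathcal P}$ at which some $x_e$ is an endpoint of its interval and $x_ev_e\ge0$. Let $V_{\min}$ be the infimum of $V$ over this boundary. As in [1], $V$ *certifies* $z$ if $z\in\mathcal P$ and $V(z)<V_{\min}$.

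Put $\tau_i=m_i/d_i$ and choose the unit of time so that $\max_i\tau_i=1$. This does not change which states are certified. Let $\mu\ge1$ satisfy
$$\tau_i\ge1/\mu\ \text{ for all }i,\qquad d_i\le\mu d_l\ \text{ for all adjacent }i,l.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $\mu$. The size of the network is measured by
$$\Theta=2+\Big(\sum_id_i\Big)\Big(\sum_e\frac{\pi}{S_eL_e}\Big).$$
Appendix D shows that, for $L_e-2\pi\le t\le L_e$,
$$(L_e+|t|)\,t^2\lesssim\Phi_e(t)\le\tfrac14(L_e+|t|)\,t^2. \tag{2}$$

The vector $y=x+\tau v$ gives the positions at which the rotors would stop if only damping acted on them. The quantity $I=\sum_id_iy_i$ is conserved. The equilibrium is defined up to a uniform shift, and we measure each post-fault state from the copy for which $I=0$. This is the only copy to which it can converge. We call the state *non-returning* if
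$$I=0\quad\text{and}\quad|\tau v|_D\le2|y|_D. \tag{3}$$

The inequality holds whenever $x^TMv\ge0$, in particular at rest. It also holds when a group of machines carrying at most three quarters of the total damping swings outward, each with displacement and velocity of the same sign, while the others are undisturbed. Indeed, by Cauchy–Schwarz, the shift to $I=0$ then at most halves $|y|_D$.

For $A\ge1$, a set of members is an *$A$-database* if, whenever a non-returning state $z$ is certified by some member of the family, $z/A$ is certified by a member of the set. We seek the smallest size of such a set.

## III. Structure of the Lyapunov Functions Family

For line weights $k\ge0$, write $U_k(x)=\sum_ek_eS_e\Phi_e(x_e)$. Much of the apparent freedom in (1) is absent.

**Lemma 1 (normal form).** *Every solution of (1) has $H=hS$ for a scalar $h\ge0$. If $h=1$, then*
$$V=\tfrac12|x|_D^2+x^TMv+\tfrac12v^TNv+U_\kappa(x)+\tfrac\beta2I^2, \tag{4}$$
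*where $N$ is symmetric, $\kappa\ge0$, $\beta\in\mathbb R$, and*
$$|v|_M^2+v^TNf(v,F)+F^TS\kappa Ev\le|F|_S^2\quad\text{for all }v,F. \tag{5}$$
*Inequality (5) implies $N\succeq\tau^2D$. Conversely, (4) and (5) with $\beta=0$ define a member.*

A simple member, of the classical Popov type, is
$$V_b=\tfrac12|x|_D^2+x^TMv+|v|_M^2+U_2(x)\ \ge\ \tfrac14|x|_D^2+U_2(x).$$
Adding a small multiple of $V_b$ to a member preserves any finite collection of its certificates and makes $h$ positive. We may therefore always assume $h=1$.

For $V_b$ the left side of (5) equals $|v|_M^2-2|v|_D^2\le0$. Hence
$$W=V_b+\tfrac12v^TNv+U_k \tag{6}$$
is a member whenever $k\ge0$ and the symmetric matrix $N$ satisfies
$$v^TNf(v,F)+F^TSkEv\le|F|_S^2\quad\text{for all }v,F. \tag{7}$$
In the other direction, the pair $(N,\kappa)$ of any member (4) satisfies (7), and so does $(\lambda N,\lambda\kappa)$ for $0\le\lambda\le1$.

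Call nonnegative line weights $k$ and bus weights $g$ an *$\alpha$-regular pair* if
$$\sum_{e\ni i}S_e(k_e-g_i)^2\le\alpha\,d_ig_i\quad\text{at every bus }i.$$
For such a pair, every bus vector $p$ and every scalar $a\ge0$ satisfy
$$|(Eg-kE)p|_S^2\le2\alpha|p|_{Dg}^2, \tag{8}$$
$$\sum_{e\ni i}S_e\big(\sqrt{a+k_e}-\sqrt{a+g_i}\big)^2\le\alpha d_i. \tag{9}$$
The first bound holds because each row of $Eg-kE$ has at most two nonzero entries. The second follows on dividing the definition by $g_i$, and is trivial if $g_i=0$.

**Theorem 1 (local description of the weights).** *If $(k,g)$ is $2$-regular, then (7) holds with $N=Mg$. Conversely, if $k\ge0$ and (7) holds for some symmetric $N$, then $(k,g)$ is $\alpha_0$-regular for some $g$, where $\alpha_0=8(1+2\mu^3)$.*

Next we need to know that lowering the line weights also allows a lower kinetic term, up to a constant. Define
$$T_{k,g}(v)=\inf_u\Big\{|v-u(0)|_{Mg}^2+\int_0^\infty\big(|kEu|_S^2+|u+\tau\dot u|_{Dg}^2\big)dt\Big\},$$
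where $u$ ranges over $H^1((0,\infty);\mathbb R^n)$. This quantity is nondecreasing in every entry of $k$ and $g$.

**Lemma 2 (least kinetic term).** *If $(k,g)$ is $\frac12$-regular, then (7) has a least solution $N_k\succeq0$, and*
$$\tfrac19T_{k,g}(v)\le v^TN_kv\le T_{k,g}(v).$$

Finally, we estimate the thresholds. For line weights $w\ge0$ and ordered pairs of adjacent buses $(i,l)$, put
$$q_w(x)=|x|_D^2+\sum_eS_eL_ew_ex_e^2,\qquad c_{il}(w)=\min_{x_i=1,\ x_l=0}q_w(x),$$
$$\Lambda(w)=\min_{(i,l)}L_{il}^2\,c_{il}(w).$$

**Lemma 3 (thresholds).**

*(a) Every member (4) satisfies $V_{\min}\le\frac12\Lambda(\kappa)$.*

*(b) Every member (6) with $N\succeq0$ satisfies $W_{\min}\gtrsim\Lambda(2+k)$.*

*(c) If $(k,g)$ is $\frac12$-regular, then $c_{il}(2+k)$ is within a factor $44$ of $c_{il}(2+g_i)$, its value for the constant weight $2+g_i$.*

Part (c) is what makes a small database possible. The threshold depends on the weights throughout the network. Nevertheless, reaching a prescribed threshold amounts, up to a constant, to a separate lower bound on each $g_i$.

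## IV. A Database for Contingency Screening

Let $\mathcal L$ be the set of nonnegative pairs $(k,g)$ such that
$$S_e(k_e-g_i)^2\le\frac{d_ig_i}{2\Delta}\quad\text{whenever }i\in e.$$
These pairs are $\frac12$-regular. With $\ell_{ie}=\sqrt{d_i/(2\Delta S_e)}$, the constraints read
$$(g_i-\ell_{ie}\sqrt{g_i})_+\le k_e\le g_i+\ell_{ie}\sqrt{g_i}.$$
Both bounds are continuous and nondecreasing in $g_i$, so $\mathcal L$ is closed under componentwise infima. It also contains all constant pairs.

For each integer $j$ with $0\le j\le\log_2(5\Theta)$, carry out the following steps.

1. Set $t_j=2^j\Lambda(2)/44$.
2. At each bus $i$, find the least $a_i\ge0$ such that $L_{il}^2c_{il}(2+a_i)\ge t_j$ for all neighbors $l$. It exists because $c_{il}(2+a)$ is continuous, nondecreasing and unbounded in $a$.
3. Let $(k^j,g^j)$ be the least element of $\mathcal L$ with $g^j_i\ge a_i$ for all $i$.
4. Store $W_j=V_b+\frac12v^TN_{k^j}v+U_{k^j}$.

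None of these steps refers to a fault or a post-fault state. The following central result is proved in Appendix E.

**Theorem 2.** *There is a constant $C$, depending only on $\mu$, such that for every network of Section II the functions $W_j$ form a $C\sqrt\Delta$-database. That is, if any member of the family certifies a non-returning state $z$, then some $W_j$ certifies $z/(C\sqrt\Delta)$. The database has at most $\log_2(10\Theta)$ elements.*

If the $d_i$ and $1/(S_eL_e)$ are bounded by a polynomial in $n$, the size is $O(\log n)$. The proof uses the threshold of $W_j$ only through Lemma 3(b). The theorem therefore also holds when that lower bound, which requires only linear solves, is stored in place of the nonconvex minimum.

## V. Lower Bounds on Two Test Systems

**Theorem 3.** *There are absolute constants $c,C'>0$ for which the following hold on networks with $m_i=d_i=1$, even if only states at rest have to be covered.*

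*(a) For every $n\ge4$ there is a path with $n$ buses and $\Theta\asymp n^2$ on which, for every $A\ge1$, each $A$-database has at least $\lfloor\log(n-1)/\log(C'A)\rfloor$ elements.*

*(b) For all integers $\Delta\ge4$ and $\nu\ge1$ there is a network with $n=3\nu(\Delta-3)$ buses, degrees at most $\Delta$ and $\Theta\le n^4$, on which each $A$-database with $1\le A\le c\sqrt\Delta$ has at least $2^\nu\ge2^{n/(3\Delta)}$ elements.*

In both systems $\mu=1$ and $\alpha_0=24$. All lines are unloaded, with $L_e=\pi$, except for *critical* lines. Each critical line ends in a leaf and has $L_e=\eta\le1$ and $S_e=1/\eta$. The injections $P_i$ are chosen to produce these angles.

For $e=\{i,l\}$ we have $c_{il}(w)\ge1+S_eL_ew_e$, with equality if $i$ is a leaf. Consequently
$$\min\{\pi^2,\Lambda'(w)\}\le\Lambda(w)\le\Lambda'(w),\qquad \Lambda'(w):=\eta^2\min_{e\text{ critical}}(1+w_e). \tag{10}$$

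Let $X$ be a set of at most $n/2$ buses touching no critical line, and let $0<\xi\le1$. The test state $z_X$ has $x=\xi(\mathbf 1_X-|X|/n)$ and $v=0$. It lies in $\mathcal P$ and has $I=0$. Every member (4) satisfies
$$V(z_X)\asymp\xi^2\Big(|X|+\sum_{e\in\partial X}S_e\kappa_e\Big). \tag{11}$$
For such a member, take $g$ from Theorem 1 and put $R_e=\sqrt{1+\kappa_e}$ and $\hat R_i=\sqrt{1+g_i}$. By (9),
$$\sum_{e\ni i}S_e(R_e-\hat R_i)^2\le24. \tag{12}$$

### A. A path with one stressed line

Line $e$ joins buses $e$ and $e+1$. Line 1 is critical with $\eta=1/n$, and the others have $S_e=1$. For $3\le r<n$, define
$$k_e=g_{e+1}=\tfrac12(r-1-e)_+^2,\qquad g_1=k_1.$$
This pair is $2$-regular, because $(k_i-g_i)^2\le(r-i)_+^2=2g_i$ for $2\le i<n$. The corresponding member (6) has weight 2 on the lines at bus $r$. By Lemma 3(b) and (10), its threshold is $\gtrsim\eta^2r^2$. It therefore certifies $z_{\{r\}}$ with $\xi=c_0\eta r$, for a small absolute constant $c_0$.

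Now suppose that a member $V$ certifies $z_{\{r\}}/A$. Lemma 3(a), (10) and (11) give
$$rR_r\le C_1AR_1 \tag{13}$$
with an absolute $C_1\ge2$. By (12), $|R_1-R_r|\le10r$. If $r\ge2C_1A$, then (13) gives $R_r\le R_1/2$, and so $R_1\le20r$. Since also $R_r\ge1$,
$$R_1/20\le r\le C_1AR_1.$$
Hence the positive powers of $\lceil21C_1A\rceil$ that are smaller than $n$ require distinct members. This proves part (a).

### B. A chain of dense areas

Put $b=\Delta-3$ and $\eta=b^{-1/2}$. An *area* consists of $b$ hubs, $b$ terminals and $b$ leaves. Every hub is joined to every terminal of its area by a line of strength $1/b$, and to its own leaf by a critical line. Connect $\nu$ areas in a chain by unit lines between their first hubs. The degrees are at most $b+3$, and $\Theta\le2+n\nu(b^3+\pi b+1)\le n^4$.

Let $X$ contain one terminal from each area. Set $k$ and $g$ to zero on these terminals and their lines, and to $b$ elsewhere. The regularity sum equals $b$ at each hub and vanishes at the other buses, so the pair is $2$-regular. By (10), $\Lambda(2+k)\ge1$. Thus each of the $b^\nu$ states $z_X$ with $\xi=c_0/\sqrt\nu$ is certified by some member.

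Fix a member $V$ that certifies some $z_X/A$. Let $R$ be the least value of $R_e$ on a critical line. For a terminal $l$, put $\rho_l^2=\frac1b\sum_{e\ni l}R_e^2$. Whenever $V$ certifies $z_X/A$, Lemma 3(a), (10) and (11) give
$$\frac1\nu\sum_{l\in X}\rho_l^2\le\frac{C_2A^2}{b}R^2\le\frac{R^2}{6400},$$
where $C_2$ is absolute and $c$ is chosen small enough. Since $\rho_l\ge1$, we get $R\ge80$. Moreover, at least half of the terminals in $X$ are *cheap*, meaning that $\rho_l\le R/4$.

Applying (12) to the critical line of a hub gives $\hat R_i\ge R-5\ge R/2$. For a cheap terminal $l$, the triangle inequality then yields
$$\frac1b\sum_{e=\{i,l\}}(\hat R_i-R_e)^2\ge(R/4)^2\ge400.$$
By (12) at the hubs, these sums total at most $24b$ over the terminals of an area. So each area has at most $b/16$ cheap terminals. The fraction of the sets $X$ served by $V$ is therefore at most $2^\nu16^{-\nu/2}=2^{-\nu}$. This proves part (b).

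## VI. Discussion of the Results

The results identify what adaptation gains. A member can place large weights near vulnerable lines and small weights near the fault. By (9), the square root of the weight changes by at most a constant times $\sqrt{d_i/S_e}$ from a bus to an incident line. This quantity is comparable to the electromechanical travel time across the line, measured in damping times. Weights can thus grow at most quadratically with travel time.

The path attains this growth. At distance $r$ from the stressed line, the family certifies a displacement of order $\eta r$, and by Theorem 2 so does the database. A member with uniform line weights has $R_r=R_1$, so by (13) it certifies only displacements of order $\eta$. The same is true of the energy, whose value at the unstable equilibrium with $x_e=L_e$ on the critical line is at most $\eta^2/2$.

The role of the degree is also visible. Each bus has a fixed budget for the variation of the weights on its lines. With few lines, the budget can be divided evenly in advance. With many lines, it matters which line receives it, and these choices multiply across areas.

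The constants in the proofs are large and have not been optimized. The theorems determine scaling, and we make no claim about numerical performance on benchmark systems. For a fully connected Kron-reduced model, Theorem 2 gives only the factor $C\sqrt n$.

## VII. Path Forward

Three restrictions remain. The number 2 in (3) can be replaced by any constant at the price of changing $C$, but our proof does not cover all returning states uniformly. We have not determined the best dependence on $\mu$. Finally, Lemma 1 uses the absence of losses and the zero lower sector bound of [1]. The tighter sectors used on smaller polytopes, as in [5], give different cones, and the size of their databases is a separate question.

## Appendix

### A. Proof of the normal form

The left side of (1) is affine in $x$, so the coefficient of $x$ must vanish. In terms of the $n\times n$ blocks of $Q$, this means
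$$Q_{12}=Q_{11}D^{-1}M,\qquad Q_{11}D^{-1}E^TS=E^TH.$$
Let $b_e$ be the column of $E^T$ for line $e$, and put $h_e=H_e/S_e$. Then $Q_{11}D^{-1}b_e=h_eb_e$. Symmetry of $Q_{11}$ gives $(h_e-h_{e'})\,b_{e'}^TD^{-1}b_e=0$. For distinct lines meeting at bus $i$, the last factor is $\pm1/d_i$. By connectivity, all $h_e$ equal one number $h$.

The vectors $D^{-1}b_e$ span $d^\perp$, and the symmetric matrix $Q_{11}-hD$ annihilates them. Hence $Q_{11}=hD+\beta dd^T$ and $Q_{12}=hM+\beta dm^T$. For $h=1$ this is (4), with $N=Q_{22}-\beta mm^T$ and $\kappa_e=K_e/S_e$.

Along the vector field $(v,f)$, the derivative of $I$ is zero, and that of $\frac12|x|_D^2+x^TMv$ is $|v|_M^2-F^TSEx$. So (1) is equivalent to (5). Integrating (5) along the motion with $F=0$ gives $N\succeq\tau M=\tau^2D$. Since
$$V=\tfrac12|y|_D^2+\tfrac12v^T(N-\tau^2D)v+U_\kappa+\tfrac\beta2I^2, \tag{14}$$
we have $Q\succeq0$ when $\beta=0$. ∎

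### B. Proof of the local description of the weights

Let $(k,g)$ be $2$-regular and $N=Mg$. By (8), the left side of (7) is
$$-|v|_{Dg}^2-F^TS(Eg-kE)v\le-|v|_{Dg}^2+2|F|_S|v|_{Dg}\le|F|_S^2.$$

For the converse, (7) extends to complex vectors by taking real parts of the Hermitian products. For real $\omega$, choose $v=-(D+\mathrm j\omega M)^{-1}E^TSF$. Then $f=\mathrm j\omega v$, the term containing $N$ drops out, and
$$\operatorname{Re}F^*SkEv\le F^*SF. \tag{15}$$

Fix a bus $i$. Since (7) does not depend on the orientation, we may orient its lines away from $i$. Put $\sigma=\sum_{e\ni i}S_e$ and $\epsilon=d_i/\sigma$. Let $\bar k$ and $s^2$ be the mean and variance of $k_e$ under the weights $S_e/\sigma$.

If $s>0$, take $F_e=1+\mathrm j(k_e-\bar k)/s$ on these lines and $F_e=0$ elsewhere. Then
$$\sum S_eF_e=\sigma,\qquad\sum S_e|F_e|^2=2\sigma,\qquad\sum S_ek_e\bar F_e=\sigma(\bar k-\mathrm js).$$
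With $t=\omega\tau_i$, inequality (15) becomes
$$\frac{\sigma^2(st-\bar k)}{d_i(1+t^2)}\le2\sigma+\sum_{e=\{i,l\}}\frac{k_eS_e^2|F_e|^2}{d_l(1+\omega^2\tau_l^2)}.$$
Use $k_eS_e\le\sigma\bar k$ and $d_l(1+\omega^2\tau_l^2)\ge d_i(1+t^2)/\mu^3$ to obtain
$$st\le(1+2\mu^3)\bar k+2\epsilon(1+t^2).$$
The choice $t=s/(4\epsilon)$ gives $s^2\le\epsilon(\alpha_0\bar k+16\epsilon)$, which also holds if $s=0$. With $g_i=\bar k+\epsilon$,
$$\sum_{e\ni i}S_e(k_e-g_i)^2=\sigma(s^2+\epsilon^2)\le d_i(\alpha_0\bar k+17\epsilon)\le\alpha_0d_ig_i.\qquad∎$$

### C. Proof of the bounds on the least kinetic term

Integrals are over $(0,\infty)$ unless indicated. Let $v^0(t)=e^{-t/\tau}v$. For $F\in L^2$, let $v^F$ solve $\dot v^F=f(v^F,F)$ with $v^F(0)=0$. Define
$$J(F)=\int\big(F^TSkE(v^0+v^F)-|F|_S^2\big)=\ell(F)-B(F),$$
where $\ell(F)=\int F^TSkEv^0$ and $B$ is quadratic. Equip $L^2$ with the equivalent Hilbert norm
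$$[F]^2=\int\big(|F|_S^2+|v^F|_{Dg}^2\big).$$

If $p\in H^1$ satisfies $p+\tau\dot p=-D^{-1}E^TSF-w$, multiplication by $p^TDg$ gives
$$\int F^TSEgp=\tfrac12|p(0)|_{Mg}^2-\int|p|_{Dg}^2-\int p^TDg\,w. \tag{16}$$
Also, (8) now reads $|(Eg-kE)p|_S\le|p|_{Dg}$.

*Existence.* Applying (16) to $p=v^F$ and $w=0$ gives $B(F)=[F]^2+\int F^TS(Eg-kE)v^F$. Hence
$$\tfrac12[F]^2\le B(F)\le\tfrac32[F]^2.$$
It follows that $\max_FJ(F)$ is a nonnegative quadratic form in $v$. Denote it by $\frac12v^TN_kv$; it is the available storage of [9].

Apply a constant input on $[0,t]$, continue optimally, and let $t\downarrow0$. This shows that $N_k$ satisfies (7). For any other solution $N$, integrating (7) gives $J(F)\le\frac12v^TNv$ for all $F$. Thus $N_k$ is the least solution.

*Upper bound.* Given $u\in H^1$, put $w=u+\tau\dot u$ and $p=v^0+v^F-u$. By (16) and (8),
$$\begin{aligned}J(F)&\le\tfrac12|p(0)|_{Mg}^2+\int\big(F^TSkEu-\tfrac12|F|_S^2-\tfrac12|p|_{Dg}^2-p^TDg\,w\big)\\&\le\tfrac12|v-u(0)|_{Mg}^2+\tfrac12\int\big(|kEu|_S^2+|w|_{Dg}^2\big).\end{aligned}$$
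Therefore $v^TN_kv\le T_{k,g}(v)$.

*Lower bound.* We have $\ell(F)\le\frac12v^TN_kv+\frac32[F]^2$. Scaling $F$ gives $\ell(F)^2\le3(v^TN_kv)[F]^2$. By the Riesz theorem, there is $a\in L^2$ with $[a]^2\le3v^TN_kv$ and
$$\ell(F)=\int\big(F^TSa+(v^F)^TDg\,v^a\big)\quad\text{for all }F.$$
Let $p(t)=-\int_t^\infty\tau^{-1}e^{(t-s)/\tau}v^a(s)\,ds$. Then $p\in H^1$ and $p-\tau\dot p=-v^a$. Integration by parts turns the second term of $\ell(F)$ into $\int F^TSEgp$. Hence $kEv^0=a+Egp$.

Choose $u=v^0-p$. Then
$$v-u(0)=p(0),\qquad kEu=a+(Eg-kE)p,\qquad u+\tau\dot u=-(p+\tau\dot p).$$
The identity
$$\int|p\mp\tau\dot p|_{Dg}^2=\int\big(|p|_{Dg}^2+|\tau\dot p|_{Dg}^2\big)\pm|p(0)|_{Mg}^2$$
shows that both $\int|p|_{Dg}^2$ and $|p(0)|_{Mg}^2+\int|p+\tau\dot p|_{Dg}^2$ are at most $\int|v^a|_{Dg}^2$. Consequently
$$T_{k,g}(v)\le2\int|a|_S^2+3\int|v^a|_{Dg}^2\le9\,v^TN_kv.\qquad∎$$

### D. Proof of the threshold estimates

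*Inequality (2).* Dropping the index $e$, we have
$$\Phi'(s)=2\sin\frac s2\,\sin\frac{L-s}2.$$
This has the sign of $s$ on the interval, and $|\Phi'(s)|\le|s|(L+|s|)/2$. The upper bound follows. For $s$ between $0$ and $t/2$, we have $|s|\le\pi$, $(L-s)/2\in(0,3\pi/4]$ and $L-s\ge(L+|s|)/3$. Thus $|\Phi'(s)|\gtrsim|s|(L+|s|)$ there, and $\Phi(t)\ge\Phi(t/2)$ gives the lower bound.

*Part (a).* Choose $x$ with $q_\kappa(x)=\Lambda(\kappa)$ and $|x_e|=L_e$ on some line. Multiply it by a scalar in $[-1,1]$ so that $|x_e|\le L_e$ on all lines and $x_e=+L_e$ on at least one. Then subtract its $D$-weighted mean. Neither step increases $q_\kappa$. The state $(x,0)$ lies on the flow-out boundary and has $I=0$. By (2), $V(x,0)\le\frac12q_\kappa(x)$.

*Part (b).* On $\overline{\mathcal P}$ we have $W\ge\frac14|x|_D^2+U_{2+k}\gtrsim q_{2+k}(x)$. On the boundary, $x_i-x_l\ge L_{il}$ for some adjacent pair. Replacing $x$ by $-x$ and exchanging $i$ and $l$ if necessary, we may assume $x_i+x_l\ge0$.

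The vector $\tilde x=(x-\max\{x_l,0\})_+$ has $\tilde x_l=0$ and $\tilde x_i\ge L_{il}/2$. Its entries and line differences are no larger in modulus than those of $x$. Hence $q_{2+k}(x)\ge q_{2+k}(\tilde x)\ge\frac14\Lambda(2+k)$.

*Part (c).* Put $r_e=\sqrt{2+k_e}$ on lines, $r_s=\sqrt{2+g_s}$ on buses, and $\rho=r_i$. The cutoff $\chi(r)=(1-2|r/\rho-1|)_+$ satisfies, for $r,r'>0$,
$$\max(r,\rho)\,\chi(r)\le2\min(r,\rho),\qquad\max(r,\rho)\,|\chi(r)-\chi(r')|\le3|r-r'|.$$
For $r\le3\rho/2$, the second bound follows from the Lipschitz constant $2/\rho$. For $r>3\rho/2$, it follows from $\chi(r)=0$ and $\chi(r')\le(3-2r'/\rho)_+\le3(1-r'/r)_+$.

Let $w_e^+=\max(r_e,\rho)^2$, $w_e^-=\min(r_e,\rho)^2$ and $\tilde x_s=\chi(r_s)x_s$. Then
$$\tilde x_e=\chi(r_e)x_e+\sum_{s\in e}E_{es}\big(\chi(r_s)-\chi(r_e)\big)x_s,$$
so
$$w_e^+\tilde x_e^2\le12w_e^-x_e^2+27\sum_{s\in e}(r_e-r_s)^2x_s^2.$$
Multiply by $S_eL_e$ and sum. Using $L_e\le\pi$, (9) and $1+27\pi/2<44$, we get $q_{w^+}(\tilde x)\le44\,q_{w^-}(x)$.

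The cutoff preserves the constraints $x_i=1$ and $x_l=0$, so $c_{il}(w^+)\le44\,c_{il}(w^-)$. Both $2+k$ and the constant $2+g_i$ lie between $w^-$ and $w^+$. ∎

### E. Proof of the covering property

Let a member $V$ of the form (4) certify a non-returning state $z$. All functions below are evaluated at $z$. By (14) and (3),
$$\tfrac12|y|_D^2+U_\kappa\le V,\qquad\tfrac12v^TNv+U_\kappa\le4V. \tag{17}$$
Also $|x|_D\le3|y|_D$ and $|v|_M^2\le4\mu|y|_D^2$, so
$$V_b\lesssim|y|_D^2+U_1. \tag{18}$$

*Step 1: the base function satisfies $V_b\lesssim V$.* Call a line *light* if $\kappa_e\le1/(2\mu)$. Fix a bus $i$, orient its light lines outward, and let $\sigma$ be their total strength. In (5), take $F$ to be the indicator of these lines, and take the test velocity $v'=-D^{-1}E^TSF$, for which $f=0$.

On light lines $\kappa_e\le\frac12\min_l\tau_l$, so $F^TS\kappa Ev'\ge-\frac12|v'|_M^2$. Thus (5) gives
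$$\frac{\tau_i\sigma^2}{2d_i}\le\tfrac12|v'|_M^2\le\sigma,$$
and $\sigma\le2\mu d_i$. Since $\Phi_e(t)\le t^2/2$, it follows that $U_1\le2\mu U_\kappa+2\mu|x|_D^2$. With (17) and (18), this proves the claim.

*Step 2: choice of the database member.* Take $\hat g$ from Theorem 1, so that $(\kappa,\hat g)$ is $\alpha_0$-regular. Put $\lambda_0=1/(2\alpha_0\Delta)$. Let $\lambda$ be the largest number in $(0,\lambda_0]$ with $\lambda\max_e\kappa_e\le9\Theta$. Then $(k,g):=\lambda(\kappa,\hat g)$ belongs to $\mathcal L$, and
$$\Lambda(2)\le\Lambda(2+k)\le5\Theta\,\Lambda(2).$$
Hence some index $j$ of the database satisfies $44t_j\le\Lambda(2+k)<88t_j$.

By Lemma 3(c), $L_{il}^2c_{il}(2+g_i)\ge t_j$ for all adjacent pairs. So $g_i\ge a_i$ at every bus, and minimality gives
$$k^j\le k,\qquad g^j\le g.$$
Lemma 3(c) also gives $\Lambda(2+k^j)\ge t_j/44$. Using parts (a) and (b) and $q_{2+k}\ge\lambda q_\kappa$, we obtain
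$$(W_j)_{\min}\gtrsim t_j\gtrsim\Lambda(2+k)\ge\lambda\Lambda(\kappa)\ge2\lambda V_{\min}. \tag{19}$$

The pair $(\lambda N,k)$ satisfies (7). Lemma 2 and the monotonicity of $T$ therefore give
$$v^TN_{k^j}v\le T_{k^j,g^j}(v)\le T_{k,g}(v)\le9\lambda\,v^TNv.$$
With $G=\frac12T_{k,g}(v)+U_k$, inequality (17) yields
$$W_j\le V_b+G,\qquad G\le36\lambda V. \tag{20}$$

*Step 3: the bound $V_b\lesssim\Delta\lambda V$.* If $\lambda=\lambda_0$, this is Step 1. Otherwise $\max_ek_e=9\Theta$, and we show that $V_b\lesssim G$.

By (9), $|\sqrt{k_e}-\sqrt{g_i}|\le\sqrt{d_i/(2S_e)}$ for $i\in e$. Along a simple path in the bus–line incidence graph, each bus and each line occurs in at most two steps. By Cauchy–Schwarz, the square roots of any two weights differ by at most $\sqrt{2\Theta}$. Hence all $k_e$ and $g_i$ are at least $\Theta\ge2$.

For a bus vector $p$, put
$$\|p\|^2=\min_{a\in\mathbb R}|p-a|_D^2=\frac{\sum_{i,l}d_id_l(p_i-p_l)^2}{2\sum_id_i}.$$
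Cauchy–Schwarz along paths gives
$$\|p\|^2\le\frac\Theta\pi\sum_eS_eL_ep_e^2. \tag{21}$$
By (2), it follows that $\|x\|^2\lesssim U_k$. Also $U_1\le U_k$. Since $I=0$, we have $|y|_D=\|y\|\le\|x\|+\|\tau v\|$. In view of (18), it remains to bound $\|\tau v\|$.

Let $v^0(t)=e^{-t/\tau}v$. For any $u\in H^1$, the difference $p=v^0-u$ satisfies
$$\int|p|_D^2\le|v-u(0)|_M^2+\int|u+\tau\dot u|_D^2,$$
by the last identity of Appendix C with $g=1$. By (21), $\int\|u\|^2\le\int|kEu|_S^2$. Since $g\ge1$, taking the infimum over $u$ gives $\int\|v^0\|^2\le2T_{k,g}(v)$.

For two buses $i$ and $l$, the function $\psi=\tau_iv_i^0-\tau_lv_l^0$ solves
$$\tau_i\tau_l\ddot\psi+(\tau_i+\tau_l)\dot\psi+\psi=0,\qquad\dot\psi=v_l^0-v_i^0.$$
Multiplying by $\dot\psi$ and integrating gives $\psi(0)^2\le4\int\dot\psi^2$. Summing over pairs with weights $d_id_l$, we find
$$\|\tau v\|^2\le4\int\|v^0\|^2\le8\,T_{k,g}(v).$$
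Thus $V_b\lesssim G\lesssim\lambda V$.

*Step 4: conclusion.* By (20), Step 3 and (19),
$$W_j(z)\lesssim\Delta\lambda V(z)<\Delta\lambda V_{\min}\lesssim\Delta\,(W_j)_{\min}.$$
The quadratic part of $W_j$ is nonnegative, so (2) gives $W_j(z/A)\lesssim A^{-2}W_j(z)$ for $A\ge1$. Also $z/A\in\mathcal P$. Hence $W_j$ certifies $z/(C\sqrt\Delta)$ for a sufficiently large $C$ depending only on $\mu$. There are at most $1+\log_2(5\Theta)=\log_2(10\Theta)$ indices $j$, which proves Theorem 2. ∎
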